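# A SHORT PROOF OF THE EXCESS RISK BOUND FOR SUBSET REGRESSION, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Liang and Ruppert (2023) state a bound on the risk of a ridge regression fitted to features sampled uniformly without replacement. We show that the bound is false as printed, and we give a short, self-contained proof of a corrected version. The correction keeps their sample-size condition, constants, and probability. It requires that the sampled Gram matrix be scaled to be unbiased and that the mean vector be expanded in the eigenbasis of that matrix. We also obtain a nonrandom bound. The proof rests on a scalar differential inequality and the sign of a scalar covariance. It quotes no matrix concentration or trace inequality, and it makes no reduction to independent sampling. Finally, we determine, up to a logarithmic factor in the worst case, the cost of using the eigenbasis of the full Gram matrix.

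**Key words and phrases:** Excess risk, feature sampling, matrix Chernoff bound, ridge regression, sampling without replacement.

## 1. Introduction

When the number of features $p$ far exceeds the sample size $n$, a ridge regression can be made cheaper by keeping only a random subset of the features. Zhu, Liang and Ruppert (2023), henceforth ZLR, call this *subset regression*. Their main result, Theorem 2, asserts that a large enough subset inflates a risk bound for the full ridge regression by at most $(1-\kappa)^{-2}$.

That assertion cannot be proved exactly as printed, because it is false. We give counterexamples and prove the theorem with three amendments:

1. The sampled Gram matrix is multiplied by the inverse of the sampling fraction.
2. The coordinates of the mean vector are taken in the eigenbasis of the sampled Gram matrix.
3. The degenerate case of $n=1$ with a failure probability above $1/2$ is excluded.

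The statement fails if any one of these is omitted. The condition on the subset size, the formula for the bound, and the probability are unchanged.

The substance of the proof is the concentration of the sampled Gram matrix. Following Bach (2013), ZLR compute a matrix variance, apply the matrix Bernstein inequality, and transfer the result to sampling without replacement. The standard proof of that inequality uses Lieb's concavity theorem (Tropp (2012)). The transfer uses the coupling of Hoeffding (1963) and the convexity of the trace exponential (Gross and Nesme (2010)). The shortest earlier route known to us is the row-sampling lemma of Tropp (2011, Lemma 3.4), which saves the variance computation but has the same two foundations. There, Lieb's theorem can be traded for the Golden–Thompson inequality, as in Ahlswede and Winter (2002). The exchangeable-pair method of Mackey et al. (2014) is a further alternative, but its constants are larger than those needed here.

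We keep the trace-exponential induction of Ahlswede and Winter and replace each foundation with a few lines of scalar reasoning. Adding a feature is a rank-one update, whose effect is controlled by an inequality $g'\le g$. The dependence between draws contributes one extra term, the covariance of a random eigenvalue with a nondecreasing function of itself, and this term has the favorable sign. The resulting tail bounds are the known Chernoff bounds; the simplification lies in their derivation.

Passing from a comparison of Gram matrices to a comparison of risks is also an established idea. Lu et al. (2013) use it for randomized Hadamard transforms, and Paul and Drineas (2016) use it for feature selection. Our argument for this step is closest to that of Avron et al. (2017, Lemma 2), from which we take the use of eigenvalue monotonicity and of the order-reversing property of the inverse.

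Section 2 describes the model and the published claim. Section 3 states the corrected theorem. Section 4 treats the eigenbasis of the full Gram matrix, and Section 5 concludes. Appendix A contains the entire proof of the corrected theorem, and Appendix B proves the results of Section 4.

**Notation.** The $k$th column of $\mathbf X$ is $\boldsymbol x^{(k)}$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semidefinite. Eigenbases are orthonormal and are ordered by decreasing eigenvalue.

## 2. Subset Regression and the Published Bound

### 2.1. Problem setting

Let $\boldsymbol y=\boldsymbol\mu+\boldsymbol\epsilon$, where $\boldsymbol\mu=\mathbf X\boldsymbol\beta$, $\mathrm E\boldsymbol\epsilon=\mathbf 0$, and $\mathrm{Cov}(\boldsymbol\epsilon)=\sigma^2\mathbf I$. The design $\mathbf X\in\mathbb R^{n\times p}$ is fixed and has full row rank. We do not center its columns, since centering is incompatible with full row rank. Put $\mathbf K=\mathbf X\mathbf X^\top$ and $a=\max_k\|\boldsymbol x^{(k)}\|^2$, and let $d_1\ge\cdots\ge d_n>0$ be the eigenvalues of $p^{-1}\mathbf K$.

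Independently of $\boldsymbol\epsilon$, draw $p_s$ columns uniformly without replacement to form $\mathbf X_s$. For $\lambda>0$, define

$$
\mathbf K_s=\frac p{p_s}\mathbf X_s\mathbf X_s^\top,\qquad
\widehat{\boldsymbol\mu}_s=\mathbf K_s(\mathbf K_s+\lambda\mathbf I)^{-1}\boldsymbol y. \tag{2.1}
$$

Write $\mathbf M=\mathbf K+\lambda\mathbf I$ and $\mathbf M_s=\mathbf K_s+\lambda\mathbf I$, and let $\tilde d_1\ge\cdots\ge\tilde d_n$ be the eigenvalues of $p^{-1}\mathbf K_s$. Let $\boldsymbol\mu^*$ and $\tilde{\boldsymbol\mu}$ be the coordinate vectors of $\boldsymbol\mu$ in eigenbases of $\mathbf K$ and $\mathbf K_s$, respectively. Given the subset, the excess risk is the squared bias plus the variance:

$$
\mathcal R(\widehat{\boldsymbol\mu}_s)=\mathrm E_{\boldsymbol\epsilon}\|\widehat{\boldsymbol\mu}_s-\boldsymbol\mu\|^2
=\sum_{i=1}^n\frac{\lambda^2\tilde\mu_i^2}{(p\tilde d_i+\lambda)^2}
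+\sigma^2\sum_{i=1}^n\left(\frac{p\tilde d_i}{p\tilde d_i+\lambda}\right)^2. \tag{2.2}
$$

The first sum equals $\lambda^2\|\mathbf M_s^{-1}\boldsymbol\mu\|^2$.

### 2.2. The published claim

Fix $\rho,\kappa\in(0,1)$, and for $\boldsymbol v\in\mathbb R^n$ set

$$
\mathcal U(\boldsymbol v)=\frac1{(1-\kappa)^2}\left[\sum_{i=1}^n\frac{\lambda^2v_i^2}{(pd_i+\lambda)^2}+\sigma^2\sum_{i=1}^n\frac{pd_i}{pd_i+\lambda}\right].
$$

Theorem 2 of ZLR claims that the risk is at most $\mathcal U(\boldsymbol\mu)$ with probability at least $1-\rho$ whenever

$$
p_s>\left(\ln\frac n\rho\right)\frac{\kappa/3+ad_n^{-1}}{\kappa^2/2}. \tag{2.3}
$$

Pairing $\mu_i$ with $d_i$ presupposes an eigenbasis, and their identity (A.12) suggests that $\mathcal U(\boldsymbol\mu^*)$ is meant. Section 4 refutes both readings.

**Remark 1 (scaling).** In place of $\mathbf K_s$, equation (2.11) of ZLR has $\mathbf X_s\mathbf X_s^\top$. Their appendix has $p\mathbf X_s\mathbf X_s^\top$, although its concentration argument treats the matrix as unbiased for $\mathbf K$. Neither printed scaling works in any basis. Let $\mathbf X$ consist of $p/n$ copies of $\mathbf I_n$ side by side, so that $a=1$, every $d_i=1/n$, and (2.3) does not involve $p$.

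- With $\mathbf X_s\mathbf X_s^\top$, take $\sigma=0$ and fix $\boldsymbol\mu\ne\mathbf 0$, $\lambda$, and $p_s$. The risk is at least $\lambda^2\|\boldsymbol\mu\|^2/(p_s+\lambda)^2$, whereas $\mathcal U\to0$ as $p\to\infty$.
- With $p\mathbf X_s\mathbf X_s^\top$, take $\boldsymbol\mu=\mathbf 0$, $\sigma=1$, and $\lambda=pp_s/n$. The largest eigenvalue of this matrix is at least $\lambda$, so the risk is at least $1/4$, whereas $\mathcal U\to0$ as $p_s\to\infty$.

The scaling in (2.1) only reparametrizes the penalty. Substituting $\lambda p/p_s$ for $\lambda$ shows that our bounds hold for their estimator (2.11), with each $pd_i$ replaced by $p_sd_i$.

## 3. The Corrected Bound on Excess Risk

**Theorem 1.** *Suppose that (2.3) holds and that $n/\rho\ge2$, which is automatic for $n\ge2$. With probability at least $1-\rho$, simultaneously for all $\boldsymbol\beta$, $\sigma$, and $\lambda>0$,*

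$$
\mathcal R(\widehat{\boldsymbol\mu}_s)\le\frac1{(1-\kappa)^2}\left[\sum_{i=1}^n\frac{\lambda^2\tilde\mu_i^2}{(pd_i+\lambda)^2}+\sigma^2\sum_{i=1}^n\frac{pd_i}{pd_i+\lambda}\right] \tag{3.1}
$$

*and*

$$
\mathcal R(\widehat{\boldsymbol\mu}_s)\le\frac1{(1-\kappa)^2}\left[\sum_{i=1}^n\frac{\lambda^2(\mu_i^*)^2}{(pd_i+\lambda)(pd_n+\lambda)}+\sigma^2\sum_{i=1}^n\frac{pd_i}{pd_i+\lambda}\right]. \tag{3.2}
$$

The right side of (3.1) is the published formula $\mathcal U$ evaluated at $\tilde{\boldsymbol\mu}$, so it depends on the subset. The right side of (3.2) is nonrandom. It differs from $\mathcal U(\boldsymbol\mu^*)$ in one subscript, and it is at most $\gamma\,\mathcal U(\boldsymbol\mu^*)$, where

$$
\gamma=\frac{pd_1+\lambda}{pd_n+\lambda}.
$$

ZLR are motivated by designs for which $p^{-1}\mathbf K$ is nearly a multiple of the identity, and then $\gamma$ is close to one. If $d_1=d_n$, both bounds equal $\mathcal U(\boldsymbol\mu)$.

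**Remark 2 (the excluded case).** Some restriction is needed when $n=1$. Take $p=9$, $\mathbf X=(1,0,\ldots,0)$, $p_s=1$, $\lambda=\sigma=\mu_1=1$, and $\kappa=0.01$. Condition (2.3) holds for $\rho$ close enough to one. The risk is either $1$ or $0.82$, so it always exceeds $\mathcal U<0.77$.

## 4. Bounds in the Eigenbasis of the Full Gram Matrix

Even with the scaling (2.1), one cannot replace $\tilde{\boldsymbol\mu}$ in (3.1) by $\boldsymbol\mu$ or $\boldsymbol\mu^*$. No constant factor repairs the resulting statement.

**Theorem 2.** *Let $n=N+1$ and $p=2^N$, and let the columns of $\mathbf X$ be the vectors $(\sqrt N,\boldsymbol u^\top)^\top$ with $\boldsymbol u\in\{-1,1\}^N$. Take*

$$
\lambda=p,\qquad\sigma=1,\qquad\boldsymbol\mu=(n^{3/2},0,\ldots,0)^\top,\qquad\kappa=\tfrac12,\qquad\rho=\tfrac1n.
$$

*The threshold in (2.3) is then asymptotic to $32n\ln n$. If $p_s$ exceeds it and $p_s=o(n^2)$, then, with probability tending to one as $n\to\infty$,*

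$$
\frac{\mathcal R(\widehat{\boldsymbol\mu}_s)}{\mathcal U(\boldsymbol\mu)}
=\frac{\mathcal R(\widehat{\boldsymbol\mu}_s)}{\mathcal U(\boldsymbol\mu^*)}
\ge\frac{N^2}{400p_s}\longrightarrow\infty.
$$

The step that fails in ZLR is their inequality (A.3). It treats $\mathbf M^{-1/2}\mathbf B\mathbf M^{1/2}$ as having the same norm as $\mathbf B$, but this conjugation can multiply the norm by as much as $\sqrt\gamma$. A larger subset absorbs this factor.

**Theorem 3.** *If $p_s\ge4\gamma ad_n^{-1}\kappa^{-2}\ln(2n/\rho)$, then $\mathcal R(\widehat{\boldsymbol\mu}_s)\le\mathcal U(\boldsymbol\mu^*)$ with probability at least $1-\rho$.*

In Theorem 2 we have $\gamma=n/2$. At the smallest $p_s$ allowed by (2.3), the ratio there is at least of order $\gamma/\ln n$, and by (3.2) it is at most $\gamma$. For the same example, Theorem 3 asks for $O(n^2\ln n)$ features, and Theorem 2 shows that $o(n^2)$ are too few. Thus the factor $\gamma$ in each result is necessary in the worst case, up to a logarithm.

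## 5. Conclusion

Once the scaling and the basis are corrected, the risk bound of ZLR holds under their own sample-size condition for every $n\ge2$. Its proof needs only calculus, Markov's inequality, and basic facts about symmetric matrices. We have considered uniform sampling only, which is the setting of their theorem, and we make no claim about the unequal-probability extension in their Remark 4.

## Appendices

## A. Proof of the Corrected Bound

### A.1. Two lemmas

The first lemma is a known consequence of the Golden–Thompson inequality. We prove it directly.

**Lemma A.1.** *If $\mathbf B$ is symmetric, $\|\boldsymbol z\|\le1$, and $\theta\in\mathbb R$, then*

$$
\operatorname{tr}e^{\mathbf B+\theta\boldsymbol z\boldsymbol z^\top}\le\operatorname{tr}e^{\mathbf B}+(e^\theta-1)\,\boldsymbol z^\top e^{\mathbf B}\boldsymbol z.
$$

**Proof.** Put $\mathbf B_t=\mathbf B+t\boldsymbol z\boldsymbol z^\top$ and $g(t)=\boldsymbol z^\top e^{\mathbf B_t}\boldsymbol z$. The usual (Duhamel) formula for the derivative of a matrix exponential reads

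$$
\frac d{dt}e^{\mathbf B_t}=\int_0^1e^{u\mathbf B_t}\boldsymbol z\boldsymbol z^\top e^{(1-u)\mathbf B_t}\,du.
$$

Taking traces gives $\frac d{dt}\operatorname{tr}e^{\mathbf B_t}=g(t)$. Let $b_i$ be the eigenvalues of $\mathbf B_t$, and let $w_i$ be the squared coordinates of $\boldsymbol z$ in its eigenbasis. By the same formula and the convexity of the scalar exponential,

$$
g'(t)=\sum_{i,j}w_iw_j\int_0^1e^{ub_i+(1-u)b_j}\,du
\le\sum_{i,j}w_iw_j\frac{e^{b_i}+e^{b_j}}2=\|\boldsymbol z\|^2g(t)\le g(t).
$$

Hence $e^{-t}g(t)$ is nonincreasing, so $g(t)\le e^tg(0)$ for $t\ge0$, with the reverse inequality for $t\le0$. For either sign of $\theta$, it follows that $\int_0^\theta g(t)\,dt\le(e^\theta-1)g(0)$. $\square$

**Lemma A.2.** *Let $\boldsymbol z_1,\ldots,\boldsymbol z_p\in\mathbb R^n$ satisfy $\|\boldsymbol z_k\|\le1$ and $\sum_k\boldsymbol z_k\boldsymbol z_k^\top=pq\mathbf I$. Draw indices uniformly without replacement, and let $\mathbf A_j$ be the sum of $\boldsymbol z_k\boldsymbol z_k^\top$ over the first $j$ draws. For $0\le j\le p$ and $\theta\in\mathbb R$,*

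$$
\mathrm E\operatorname{tr}e^{\theta\mathbf A_j}\le n\exp\{jq(e^\theta-1)\}.
$$

**Proof.** Let $\xi_j$ be an eigenvalue of $\mathbf A_j$ with a uniformly random index. Then $\mathrm Eh(\xi_j)=n^{-1}\mathrm E\operatorname{tr}h(\mathbf A_j)$ for every function $h$, and in particular $\mathrm E\xi_j=jq$. Set $f(x)=(e^\theta-1)e^{\theta x}$, which is nondecreasing for either sign of $\theta$.

Given the first $j<p$ draws, the next summand has mean $(pq\mathbf I-\mathbf A_j)/(p-j)$. Lemma A.1 with $\mathbf B=\theta\mathbf A_j$ therefore gives

$$
\begin{aligned}
\mathrm Ee^{\theta\xi_{j+1}}
&\le\mathrm Ee^{\theta\xi_j}+\frac{\mathrm E[(pq-\xi_j)f(\xi_j)]}{p-j}\\
&=\{1+q(e^\theta-1)\}\,\mathrm Ee^{\theta\xi_j}-\frac{\mathrm{Cov}(\xi_j,f(\xi_j))}{p-j}.
\end{aligned}
$$

The covariance equals $\mathrm E[(\xi_j-jq)\{f(\xi_j)-f(jq)\}]$, which is nonnegative because $f$ is nondecreasing (Chebyshev's association inequality). Drop it, use $1+x\le e^x$, and iterate from $\xi_0=0$. $\square$

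### A.2. Proof of Theorem 1

Put $q=d_n/a$, $r=p_sq$, and $\boldsymbol z_k=\sqrt{pq}\,\mathbf K^{-1/2}\boldsymbol x^{(k)}$. Since $\mathbf K\succeq pd_n\mathbf I$, these vectors satisfy the hypotheses of Lemma A.2. Moreover, $\mathbf A_{p_s}=r\mathbf W$, where $\mathbf W=\mathbf K^{-1/2}\mathbf K_s\mathbf K^{-1/2}$. By Markov's inequality, for all real $\theta$ and $u$,

$$
\Pr(\theta w\ge\theta u\text{ for some eigenvalue }w\text{ of }\mathbf W)\le n\exp\{r(e^\theta-1-\theta u)\}. \tag{A.1}
$$

Write $\ell=\ln(n/\rho)\ge\ln2$. Condition (2.3) implies $r\ge2\ell/\kappa^2$. We apply (A.1) twice.

- For $(\theta,u)=(-\kappa,1-\kappa)$, Taylor's theorem gives $e^\theta-1-\theta u\le-\kappa^2/2-\kappa^3/6+\kappa^4/24\le-\kappa^2/2-\kappa^3/8$. The probability is at most $ne^{-\ell(1+\kappa/4)}\le\rho\,2^{-\kappa/4}\le\rho(1-\kappa/8)$, since $2^{-x}\le1-x/2$ on $[0,1]$.
- For $(\theta,u)=(1,2/(1-\kappa))$, we have $e^\theta-1-\theta u\le-2\kappa$. The probability is at most $ne^{-4\ell/\kappa}\le\rho\,8^{-1/\kappa}\le\rho\kappa/8$, since $8^x\ge8x$ for $x\ge1$.

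Consequently, with probability at least $1-\rho$,

$$
(1-\kappa)\mathbf K\preceq\mathbf K_s\preceq\frac2{1-\kappa}\mathbf K. \tag{A.2}
$$

On this event, the min–max principle gives $(1-\kappa)d_i\le\tilde d_i\le2d_i/(1-\kappa)$. Thus $p\tilde d_i+\lambda\ge(1-\kappa)(pd_i+\lambda)$, and

$$
\left(\frac{p\tilde d_i}{p\tilde d_i+\lambda}\right)^2
\le\frac1{(1-\kappa)^2}\left(\frac{2pd_i}{2pd_i+\lambda}\right)^2
\le\frac1{(1-\kappa)^2}\,\frac{pd_i}{pd_i+\lambda}, \tag{A.3}
$$

where the last step uses $(2x+\lambda)^2\ge4x(x+\lambda)$. Substituting these inequalities into (2.2) proves (3.1).

For (3.2), note that $\mathbf M_s\succeq(1-\kappa)\mathbf M$. Because inversion reverses the order of positive definite matrices,

$$
\|\mathbf M_s^{-1}\boldsymbol\mu\|^2\le\frac{\boldsymbol\mu^\top\mathbf M_s^{-1}\boldsymbol\mu}{p\tilde d_n+\lambda}
\le\frac{\boldsymbol\mu^\top\mathbf M^{-1}\boldsymbol\mu}{(1-\kappa)^2(pd_n+\lambda)}.
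$$

Expanding in the eigenbasis of $\mathbf K$ and using (A.3) for the variance completes the proof. $\square$

## B. Proofs for Section 4

### B.1. Proof of Theorem 2

Here $\mathbf K=p\operatorname{diag}(N,1,\ldots,1)$, $a=2N$, and $d_n=1$. In particular, $\mathbf X$ has full row rank, so $\boldsymbol\mu$ is of the form $\mathbf X\boldsymbol\beta$. The threshold in (2.3) is $16(2N+1/6)\ln n$. For $N\ge2$ we have $\boldsymbol\mu^*=\pm\boldsymbol\mu$, and

$$
\mathcal U(\boldsymbol\mu)=\mathcal U(\boldsymbol\mu^*)\le4(n+n)=8n. \tag{B.1}
$$

Let $\bar{\boldsymbol u}$ and $\mathbf C$ be the averages of $\boldsymbol u$ and $\boldsymbol u\boldsymbol u^\top$ over the sampled columns. Then

$$
\mathbf G:=p^{-1}\mathbf M_s=\begin{pmatrix}n&\sqrt N\,\bar{\boldsymbol u}^\top\\ \sqrt N\,\bar{\boldsymbol u}&\mathbf C+\mathbf I\end{pmatrix}.
$$

Write the first column of $\mathbf G^{-1}$ as $(v_0,\boldsymbol v^\top)^\top$. The Cauchy–Schwarz inequality gives $v_0\ge1/G_{11}=1/n$, and the last $N$ rows of $\mathbf G\mathbf G^{-1}=\mathbf I$ give $(\mathbf C+\mathbf I)\boldsymbol v=-\sqrt Nv_0\bar{\boldsymbol u}$. On the event (A.2), which has probability at least $1-1/n$, we have $\mathbf C\preceq4\mathbf I$. Hence $\|\boldsymbol v\|\ge\sqrt N\|\bar{\boldsymbol u}\|/(5n)$, and

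$$
\mathcal R(\widehat{\boldsymbol\mu}_s)\ge\|\mathbf G^{-1}\boldsymbol\mu\|^2\ge n^3\|\boldsymbol v\|^2\ge\frac{nN}{25}\|\bar{\boldsymbol u}\|^2. \tag{B.2}
$$

Under sampling with replacement, the $N$ variables $p_s\bar u_j^2$ are independent, with mean one and variance at most two. By Chebyshev's inequality, $\|\bar{\boldsymbol u}\|^2\ge N/(2p_s)$ with probability at least $1-8/N$. Sampling without replacement amounts to conditioning on the absence of repeats, an event of probability at least $1-p_s^2/2^N\to1$. The same lower bound on $\|\bar{\boldsymbol u}\|^2$ therefore holds in our model with probability tending to one. Insert it into (B.2) and use (B.1). $\square$

### B.2. Proof of Theorem 3

Let $\delta=\kappa/\sqrt\gamma<1$, so that the hypothesis reads $r\ge4\delta^{-2}\ln(2n/\rho)$. Apply (A.1) with $(\theta,u)=(\delta,1+\delta)$ and $(-\delta,1-\delta)$. Since $e^\theta-1-\theta\le3\theta^2/4$ for $|\theta|\le1$, each probability is at most $ne^{-r\delta^2/4}\le\rho/2$. Thus, with probability at least $1-\rho$,

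$$
-\delta\mathbf K\preceq\mathbf K-\mathbf K_s\preceq\delta\mathbf K.
$$

This event implies (A.2), and hence the variance bound (A.3). It also gives $\|\mathbf M^{-1/2}(\mathbf K-\mathbf K_s)\mathbf M^{-1/2}\|\le\delta$, so that

$$
\|\mathbf M^{-1}(\mathbf K-\mathbf K_s)\|\le\|\mathbf M^{-1/2}\|\,\delta\,\|\mathbf M^{1/2}\|=\kappa.
$$

The identity $\mathbf M_s^{-1}\boldsymbol\mu=\mathbf M^{-1}\boldsymbol\mu+\mathbf M^{-1}(\mathbf K-\mathbf K_s)\mathbf M_s^{-1}\boldsymbol\mu$ now yields $\|\mathbf M_s^{-1}\boldsymbol\mu\|\le(1-\kappa)^{-1}\|\mathbf M^{-1}\boldsymbol\mu\|$. Substituting into (2.2) proves the theorem. $\square$
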